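# Generalized Nash equilibria of internet switching games: a sharp complexity threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a generalized Nash equilibrium problem in which users with limited budgets divide their traffic among proportionally shared buffers. The shared constraints bound the load of each buffer and forbid any user to hold more than a fraction $\sigma>1/2$ of it. Assuming that every user can afford the traffic that the latter constraints may impose on him, we locate the boundary of tractability. If $\sigma\le 3/4$, an $\varepsilon$-equilibrium can be computed, without any monotonicity assumption, in time polynomial in the input length, the magnitude of the data and $1/\varepsilon$. If $\sigma>3/4$, the problem is PPAD-hard for bounded data and constant $\varepsilon$. Approximate equilibria with common multipliers are PPAD-hard to compute for every $\sigma>1/2$. We also prove PPAD-hardness for the trading post game with linear utilities.

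**Keywords** Generalized Nash equilibrium · Shared constraints · Normalized equilibrium · PPAD · Internet switching · Trading post game

**Mathematics Subject Classification (2020)** 90C33 · 91A10 · 91A68 · 68Q17

## 1 Introduction

This paper deals with jointly convex Generalized Nash Equilibrium Problems (GNEPs). Each of $N$ players chooses a vector $x^\nu$, and the profile $\boldsymbol x=(x^\nu,\boldsymbol x^{-\nu})$ has to lie in a compact convex set $\boldsymbol X$. Player $\nu$ has a utility $u_\nu$, concave in $x^\nu$, and solves

$$\text{maximize}_{x^\nu}\ u_\nu(x^\nu,\boldsymbol x^{-\nu})\quad\text{subject to}\quad (x^\nu,\boldsymbol x^{-\nu})\in\boldsymbol X. \tag{1}$$

A profile that solves all these problems simultaneously is an equilibrium. When a shared constraint is active there is typically a continuum of equilibria, because the players may attach different multipliers to it. The equilibria with common multipliers are Rosen's normalized equilibria [21]. They are the solutions of a variational inequality (VI) over $\boldsymbol X$.

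Facchinei, Fischer and Piccialli [10] developed local Newton methods both for the common multipliers case and for what they called the hard case, in which common multipliers need not exist. They illustrated the theory on the internet switching model of Kesselman et al. [15], where selfish users compete for one buffer. They closed by asking for globally convergent algorithms and by proposing the VI as the way to obtain them for jointly convex problems.

Our aim is to determine when an efficient global algorithm exists for this model once there are several buffers, which the users may value differently. The answer is governed by the largest fraction $\sigma\in(1/2,1]$ of a buffer that one user is allowed to hold. We consider games in which no user can be forced by this restriction to exceed his budget (Assumption 1), and prove the following.

- If $\sigma\le3/4$, an $\varepsilon$-equilibrium can be computed in time polynomial in the input length, the magnitude of the data and $1/\varepsilon$. The time is polynomial in the input length and $\log(1/\varepsilon)$ if $\sigma<3/4$ and, on buffers with more than two users, the budgets alone enforce the bound on the shares (Theorem 1).
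- If $\sigma>3/4$, computing an $\varepsilon$-equilibrium is PPAD-hard, even for bounded data and constant $\varepsilon$ (Theorem 2).
- Computing an $\varepsilon$-normalized equilibrium is PPAD-hard, in the same sense, for every $\sigma>1/2$ (Theorem 3).

For $1/2<\sigma\le3/4$ the usual order of difficulty is therefore reversed: the game is tractable and its VI is PPAD-hard. Our algorithm uses the continuum of equilibria to select, buffer by buffer, multipliers for which the users' reactions do not amplify each other. We also show that the trading post game with linear utilities, a limiting case of the model, is PPAD-hard (Theorem 4). This game goes back to Shapley and Shubik [23] and is a standard mechanism for allocating divisible resources [3,11]. We know of no earlier hardness result for it.

The local theory of [10] has been extended considerably, see [9,13]. Global methods are available under nonsingularity or monotonicity conditions, see for example [1,7,8], and [14] gives complexity bounds for monotone problems. Equilibria with unequal multipliers are computed in [18,22]. General concave games are PPAD-complete [20]. Closest to our setting are atomic splittable congestion games. On parallel links they are solvable in polynomial time for affine costs [12], and the algorithms in [2] treat convex costs. On general networks they are PPAD-complete for player-specific affine costs [16]. In those games additional rival traffic on a link always deters a user. In ours it attracts a user who holds more than half of the buffer, and the threshold comes from this effect.

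Several tools are borrowed. Describing a contest through its total load is the share function method [5], and relaxation under nonlinear diagonal dominance is classical [17]. Our reductions start from the Pure-Circuit problem [6] and pass through networks similar to the threshold games of [19]. The proof of Theorem 4 makes a proportional contest imitate a second-price auction, for which budget pacing is known to be PPAD-hard [4].

Section 2 introduces the model. The algorithm is described in Sect. 3 and analyzed in Sect. 4, and Sect. 5 contains the hardness results. We write $t^+:=\max\{t,0\}$. Running times refer to the Turing model with rational data encoded in binary.

## 2 The model, definitions and assumptions

There are $N$ users and $M$ buffers. User $\nu$ has access to a set $J_\nu$ of buffers, and $I_j\neq\emptyset$ is the set of users with access to buffer $j$. User $\nu$ sends an amount $x_j^\nu\ge0$ to each $j\in J_\nu$. Buffer $j$ also carries a fixed background traffic $d_j>0$, so that its load is

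$$T_j:=d_j+\sum_{\nu\in I_j}x_j^\nu .$$

Given valuations $v_j^\nu>0$ and buffer sizes $B_j\in(0,\infty]$, the utility of user $\nu$ is

$$u_\nu(\boldsymbol x):=\sum_{j\in J_\nu}v_j^\nu\,\frac{x_j^\nu}{T_j}\Big(1-\frac{T_j}{B_j}\Big). \tag{2}$$

Each term is a multiple of the utility used in [10,15]. The background traffic removes the singularity of that utility at the origin. The set $\boldsymbol X$ consists of all $\boldsymbol x\ge0$ with

$$\sum_{j\in J_\nu}x_j^\nu\le b_\nu,\qquad T_j\le\bar B_j,\qquad x_j^\nu\le\sigma T_j \tag{3}$$

for all $\nu$ and $j\in J_\nu$, where $b_\nu>0$ and $d_j<\bar B_j<\infty$. We call these the *budget*, *capacity* and *fairness* constraints. The last two kinds are shared. The capacity constraints have the form of those in [10, Sect. 5.2], but we impose no relation between $\bar B_j$ and $B_j$, so they can be made void. The fairness constraints are void for $\sigma=1$.

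Throughout, $\sigma\in(1/2,1]$ is a fixed rational number and

$$r:=\sigma/(1-\sigma)\in(1,\infty].$$

With the *rival load* $t:=T_j-x_j^\nu$, a fairness constraint reads $x_j^\nu\le rt$. In particular, it follows from the budget constraint if $b_\nu\le rd_j$.

The set $\boldsymbol X$ is a polytope, and $u_\nu$ is smooth and concave in $x^\nu$ on the nonnegative orthant. Hence a normalized equilibrium exists [21].

**Definition 1** A point $\boldsymbol x\in\boldsymbol X$ is an *$\varepsilon$-equilibrium* if no user can gain more than $\varepsilon$ in problem (1). It is an *$\varepsilon$-normalized equilibrium* if

$$\sum_{\nu=1}^N\big[u_\nu(y^\nu,\boldsymbol x^{-\nu})-u_\nu(\boldsymbol x)\big]\le\varepsilon\qquad\text{for all }\boldsymbol y\in\boldsymbol X. \tag{4}$$

Every $\varepsilon$-normalized equilibrium is an $\varepsilon$-equilibrium. Let $\mathbf F:=(-\nabla_{x^\nu}u_\nu)_{\nu=1}^N$. By concavity, (4) holds whenever $\mathbf F(\boldsymbol x)^\top(\boldsymbol y-\boldsymbol x)\ge-\varepsilon$ for all $\boldsymbol y\in\boldsymbol X$. Thus hardness of (4) implies hardness of the VI$(\boldsymbol X,\mathbf F)$.

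The fairness constraint of one user bounds the traffic of his rivals from below. We assume that these lower bounds are always affordable.

**Assumption 1** For every user $\nu$,

$$\sum_{j\in J_\nu}\ \max_{\mu\in I_j\setminus\{\nu\}}\Big(\frac{b_\mu}{r}-d_j\Big)^+\le b_\nu ,$$

where a maximum over the empty set is $0$.

This holds automatically if $b_\mu\le rd_j$ for all $j$ and $\mu\in I_j$, and in particular if $\sigma=1$.

**Definition 2** Buffer $j$ is *simple* if $|I_j|\le2$ or if $b_\mu\le rd_j$ for all $\mu\in I_j$. The *magnitude* of a game is the least integer $U\ge2$ such that all the numbers $v_j^\nu$, $b_\nu$, $d_j$, $\bar B_j$, $\bar B_j-d_j$ and all finite $B_j$ lie in $[1/U,U]$.

## 3 A price relaxation method: general description

In this section and the next we assume $\sigma\le3/4$. If a buffer has only one user, its fairness constraint is equivalent to $T_j\le d_j/(1-\sigma)$. For such a buffer we replace $\bar B_j$ by $\min\{\bar B_j,d_j/(1-\sigma)\}$. This leaves $\boldsymbol X$ unchanged and keeps the data in $[1/U,U]$.

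We attach a price $\lambda_\nu\ge0$ to the budget of user $\nu$ and set $c_j^\nu:=1/B_j+\lambda_\nu/v_j^\nu$. Then

$$\frac{\partial u_\nu}{\partial x_j^\nu}-\lambda_\nu=\frac{v_j^\nu}{T_j^2}\big(T_j-c_j^\nu T_j^2-x_j^\nu\big). \tag{5}$$

For fixed prices the game splits into one small GNEP per buffer. We first choose an equilibrium of each of these and then adjust the prices.

### 3.1 Selecting an equilibrium of one buffer

Fix a buffer, drop the index $j$ and write $c_\nu$ for $c^\nu_j$. In view of (5), define the demand of user $\nu$ at load $Z$, and its truncation by the fairness constraint, as

$$h_\nu(Z):=\min\{b_\nu,(Z-c_\nu Z^2)^+\},\qquad q_\nu(Z):=\min\{h_\nu(Z),\sigma Z\}.$$

Let $Z_\nu:=\min\{(1-\sigma)/c_\nu,\ b_\nu/\sigma\}$, with $1/0=\infty$. We have $h_\nu(Z)\ge\sigma Z$ for $Z\le Z_\nu$ and $h_\nu(Z)\le\sigma Z$ for $Z\ge Z_\nu$. The allocation $x(c)$ is defined in two steps.

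*Step 1.* The function $(d+\sum_\nu q_\nu(Z))/Z$ is strictly decreasing and is at least $1$ at $Z=d$. Let $Y$ be the largest point of $[d,\bar B]$ at which it is at least $1$. Distribute the amount $Y-d$ among the users in increasing order of their indices, giving each at most $q_\nu(Y)$. If $Y<\bar B$, every user receives exactly $q_\nu(Y)$.

*Step 2.* Let

$$T:=\max\big\{Y,\ \min\{\bar B,\max_\nu Z_\nu\}\big\}.$$

If $T=Y$, stop. Otherwise $Y<\bar B$, and a user with $Z_\nu>Y$ has received $\sigma Y$. He is unique because $\sigma>1/2$, and we call him *dominant*. Note that

$$d\le(1-\sigma)Y. \tag{6}$$

Hence $\bar B>d/(1-\sigma)$, and the buffer has at least two users. Add $\sigma(T-Y)$ to the traffic of the dominant user and $(1-\sigma)(T-Y)$ to that of the nondominant user with the largest index.

**Lemma 1** *The allocation $x(c)$ is continuous in $c$. It has load $T$ and satisfies the capacity and fairness constraints. Moreover, for every user $\nu$:*

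(a) *if $T<\bar B$, then $x^\nu\ge h_\nu(T)$;*

(b) *if no other user holds exactly $\sigma T$, then $x^\nu\le h_\nu(T)$.*

*Proof* By the strict monotonicity in Step 1, $Y$ is continuous in $c$, and hence so is $T$. The dominant user is locally constant where $T>Y$, and the additions in Step 2 vanish with $T-Y$. This proves continuity. Feasibility is clear, since a dominant user ends with exactly $\sigma T$.

If $T=Y=\bar B$, then $x^\nu\le q_\nu(T)\le h_\nu(T)$. If $T=Y<\bar B$, then $Z_\nu\le T$ for all $\nu$, so that $x^\nu=q_\nu(T)=h_\nu(T)$.

Let $T>Y$. For the dominant user, $T\le Z_\nu$, with equality if $T<\bar B$. This gives (a) and (b) for him. For any other user (b) is vacuous, and $q_\nu(Y)<(1-\sigma)Y$ shows that $h_\nu(Y)=q_\nu(Y)<Y/2$. Thus either $h_\nu(Y)=b_\nu$ or $c_\nu Y>1/2$. In both cases $h_\nu(T)\le h_\nu(Y)\le x^\nu$. □

*Example 1* Take two users with large budgets, a large $\bar B$, and $\sigma=2/3$, $d=1$, $c_1=1/27$, $c_2=5/36$. For every $T\in[6,9]$ the point $(2T/3,\ T/3-1)$ is an equilibrium at these prices. User 1 cannot send more, user 2 cannot send less, and neither wants to move the other way.

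Step 1 produces $T=6$, where only user 1 has a positive multiplier. There the load is set by user 2, and one more unit of his traffic draws two more units from user 1. Step 2 moves to $T=9$, where only user 2 has a positive multiplier. Now the load is set by user 1, and one more unit of his traffic draws only half a unit from user 2.

### 3.2 Adjusting the prices

Let $\boldsymbol x(\boldsymbol\lambda)$ be obtained by applying the rule of Sect. 3.1 to every buffer. For a parameter $\eta\in[0,1]$ put

$$D_\nu(\boldsymbol\lambda):=\sum_{j\in J_\nu}x_j^\nu(\boldsymbol\lambda),\qquad G_\nu(\boldsymbol\lambda):=D_\nu(\boldsymbol\lambda)-b_\nu-\eta\lambda_\nu .$$

We want to solve $0\le\boldsymbol\lambda\perp-\boldsymbol G(\boldsymbol\lambda)\ge0$. The residual of user $\nu$ is $\rho_\nu:=|G_\nu|$ if $\lambda_\nu>0$, and $\rho_\nu:=G_\nu^+$ if $\lambda_\nu=0$. The method uses weights $\omega_\nu\in[1,2]$ and starts from $\boldsymbol\lambda=0$.

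> **Price Relaxation Method**
>
> Choose a user $\nu$ for which $\omega_\nu\rho_\nu$ is largest. Keeping the other prices fixed, replace $\lambda_\nu$ by a solution in $[0,U^2]$ of the scalar problem
> $$0\le\lambda_\nu\perp-G_\nu(\boldsymbol\lambda)\ge0, \tag{7}$$
> and repeat.

The parameters, the precision of the steps and a final rounding are specified in Sect. 4.2.

**Theorem 1** *Let $\sigma\in(1/2,3/4]$ and $\varepsilon\in(0,1)$, and suppose that Assumption 1 holds.*

(a) *The method computes a rational $\varepsilon$-equilibrium in time polynomial in the input length, $U$ and $1/\varepsilon$.*

(b) *If $\sigma<3/4$ and all buffers are simple, it does so in time polynomial in the input length and $\log(1/\varepsilon)$.*

## 4 A price relaxation method: analysis

### 4.1 Diagonal dominance

The next lemma is where the number $3/4$ enters. For $\sigma<3/4$ define

$$\theta:=\min\Big\{\frac{3-4\sigma}{N},\ 1-\frac1r\Big\},\qquad \omega_\nu:=1+\theta\,\frac{N-\nu}{N}. \tag{8}$$

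**Lemma 2** *In one buffer, let $c_\nu$ decrease by $\Delta c\ge0$ while the other $c_\mu$ stay fixed, and let $\Delta x$ be the change of $x(c)$. Then*

$$\sum_{\mu\ne\nu}|\Delta x^\mu|\le\Delta x^\nu\le3\bar B^2\Delta c. \tag{9}$$

*If $\sigma<3/4$ and the buffer is simple, then with the weights (8),*

$$\sum_{\mu\ne\nu}\omega_\mu|\Delta x^\mu|\le\Big(1-\frac{\theta^2}{2N}\Big)\omega_\nu\Delta x^\nu. \tag{10}$$

*Proof* The quantities $x$, $Y$, $T$ are continuous semialgebraic functions of $c_\nu$. The range of $c_\nu$ therefore splits into finitely many intervals, inside each of which they are continuously differentiable and all branches in their definitions are fixed. It suffices to prove the inequalities for the derivatives with respect to $-c_\nu$, which we denote by a dot. Clearly $\dot Y\ge0$ and $\dot T\ge0$.

Let $p_\mu$ be the slope at $Y$ of the active branch of $h_\mu$. Either this branch is constant and $p_\mu=0$, or

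$$p_\mu=1-2c_\mu Y=2h_\mu(Y)/Y-1. \tag{11}$$

*Case 1: $T=Y=\bar B$.* Only $q_\nu$ changes. Users before $\nu$ are unaffected, users after $\nu$ can only lose traffic, and the total is constant. Hence $\sum_{\mu\ne\nu}|\dot x^\mu|=\sum_{\mu>\nu}|\dot x^\mu|=\dot x^\nu\le\bar B^2$.

*Case 2: $T=Y<\bar B$.* Here $x^\mu=h_\mu(T)$ for all $\mu$. Thus $\dot x^\mu=p_\mu\dot T$ for $\mu\neq\nu$, and

$$\dot x^\nu=\Big(1-\sum_{\mu\ne\nu}p_\mu\Big)\dot T\le N\dot T .$$

By (11), a positive slope requires more than half of the load. So at most one slope is positive, and it is at most $2\sigma-1$. Consequently

$$\dot x^\nu-\sum_{\mu\ne\nu}|\dot x^\mu|=\Big(1-2\sum_{\mu\ne\nu}p_\mu^+\Big)\dot T\ge(3-4\sigma)\dot T. \tag{12}$$

The right-hand side is nonnegative and at least $(3-4\sigma)\dot x^\nu/N$.

We also have $\dot x^\nu\le T^2+p_\nu\dot T$. If $p_\nu>0$, then $p_\nu\le1/2$ and the other slopes are nonpositive, so that $\dot T\le\dot x^\nu$. Whatever the sign of $p_\nu$, we obtain $\dot x^\nu\le2T^2$.

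*Case 3: $T>Y$ and $\nu$ is dominant.* Then $Y$ solves $d+\sigma Y+\sum_{\mu\ne\nu}q_\mu(Y)=Y$ and is constant. Hence $\dot x^\nu=\sigma\dot T$ and $\sum_{\mu\ne\nu}|\dot x^\mu|=(1-\sigma)\dot T=\dot x^\nu/r$. Since $T$ is constant or equal to $(1-\sigma)/c_\nu$, we get $\dot x^\nu\le rT^2\le3T^2$.

*Case 4: $T>Y$ and $\nu$ is not dominant.* Then $T$ and the traffic of the dominant user are constant. Every nondominant user has $p_\mu\le0$ by (11), and the addition $(1-\sigma)(T-Y)$ is nonincreasing. Therefore $\dot x^\mu\le0$ for $\mu\ne\nu$, and $\sum_{\mu\ne\nu}|\dot x^\mu|=\dot x^\nu\le Y^2$.

This proves (9). For (10), the weighted sum in Case 1 is at most

$$(\omega_\nu-\theta/N)\dot x^\nu\le\big(1-\theta/(2N)\big)\omega_\nu\dot x^\nu .$$

In Cases 2 and 3 it is at most $(1+\theta)(1-\theta)\dot x^\nu\le(1-\theta^2)\omega_\nu\dot x^\nu$. In Case 4 with two users, $\dot x=0$. Finally, Case 4 cannot occur if $b_\mu\le rd$ for all users. Indeed, the budget of the dominant user would give $\sigma T\le rd$, that is $(1-\sigma)T\le d$, contradicting (6) and $T>Y$. □

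### 4.2 Complexity of the method

*Proof of Theorem 1* Let $\xi\in(0,1/(2U)]$ be a rational tolerance, to be fixed at the end, and let $C:=3MU^3$. We choose the parameters as follows.

- For (a), take $\omega_\nu:=1$, $\eta:=\xi/(2U^2)$ and $\alpha:=\eta/(C+\eta)$.
- For (b), take the weights (8), $\eta:=0$ and $\alpha:=\theta^2/(2N)$.

Suppose that only $\lambda_\nu$ changes. By (9), all $\Delta x_j^\nu$ have the sign opposite to $\Delta\lambda_\nu$ or vanish, and $|\Delta D_\nu|\le C|\Delta\lambda_\nu|$. Thus $G_\nu$ is nonincreasing and Lipschitz continuous in $\lambda_\nu$, and $|\Delta G_\nu|\ge(1+\eta/C)|\Delta D_\nu|$. Summing (9) or (10) over the buffers gives, in both settings,

$$\sum_{\mu\ne\nu}\omega_\mu|\Delta G_\mu|\le(1-\alpha)\,\omega_\nu|\Delta G_\nu|. \tag{13}$$

*The steps are well defined.* If $\lambda_\nu=U^2$, then $c_j^\nu\ge1/d_j$, and user $\nu$ has zero demand at all loads in all his buffers. He can receive traffic only in Step 2, as a nondominant user. If $\mu$ is dominant in buffer $j$, then by (6) this traffic is at most $(1-\sigma)T_j-d_j\le b_\mu/r-d_j$. Assumption 1 now gives $G_\nu\le0$ at $\lambda_\nu=U^2$. Hence (7) has a solution in $[0,U^2]$. Since $G_\nu$ is monotone, moving to it changes $G_\nu$ by at most the current residual $\rho_\nu$.

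*Finite precision.* For rational prices the numbers $Z_\nu$ are rational and $Y$ can be approximated by bisection. The allocation is an explicit function of $Y$ whose Lipschitz constant is polynomial in $N$ and $U$. So $\boldsymbol x(\boldsymbol\lambda)$ can be evaluated with error $\delta$ in time polynomial in the length of the data and $\log(1/\delta)$.

We choose $\nu$ with $\omega_\nu\rho_\nu$ within $\delta$ of the maximum. We then test $\lambda_\nu=0$ and, if necessary, bisect $[0,U^2]$. This gives a price at which $\rho_\nu\le\delta$ and at which $G_\nu$ is within $\delta$ of its value at a solution of (7). All prices have $O(\log(CU/\delta))$ bits.

*Decrease of the residual.* Let $\Psi:=\sum_\nu\omega_\nu\rho_\nu$. In one step $|\Delta G_\nu|\le\rho_\nu+\delta$, and each $\rho_\mu$ with $\mu\ne\nu$ grows by at most $|\Delta G_\mu|$. By (13),

$$\Psi_{\rm new}\le\Psi-\omega_\nu\rho_\nu+\omega_\nu\delta+(1-\alpha)\omega_\nu(\rho_\nu+\delta)\le\Big(1-\frac\alpha N\Big)\Psi+5\delta .$$

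Initially $\Psi\le2NMU$. With $\delta:=\alpha\xi/(20N)$ we reach $\Psi\le\xi/2$ after $O\big((N/\alpha)\log(NMU/\xi)\big)$ steps. At that point $\boldsymbol x:=\boldsymbol x(\boldsymbol\lambda)$ satisfies

$$D_\nu\le b_\nu+\xi,\qquad\lambda_\nu(b_\nu-D_\nu)\le U^2\xi\qquad\text{for all }\nu. \tag{14}$$

*Rounding.* At the origin, the budget constraints have slack at least $1/U$ and the shared constraints have slack at least $1/(2U)$. Hence $(1-2U\xi)\boldsymbol x$ satisfies all constraints (3) with slack at least $\xi$. The output $\tilde{\boldsymbol x}$ is a nonnegative rational vector within $\xi/(N+M)$ of this point in every coordinate. It belongs to $\boldsymbol X$.

*The output is an approximate equilibrium.* In the rest of the proof, $O(\xi)$ denotes a quantity bounded by $\xi$ times a fixed polynomial in $N$, $M$, $U$. We have $\tilde{\boldsymbol x}-\boldsymbol x=O(\xi)$. All loads are at least $1/U$, so the first and second derivatives of the utilities are polynomially bounded.

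Let $(y^\nu,\tilde{\boldsymbol x}^{-\nu})\in\boldsymbol X$, and let $e_j$ be the value of (5) at $\boldsymbol x$. By concavity,

$$u_\nu(y^\nu,\tilde{\boldsymbol x}^{-\nu})-u_\nu(\tilde{\boldsymbol x})\le\lambda_\nu(b_\nu-D_\nu)+\sum_{j\in J_\nu}e_j(y_j^\nu-x_j^\nu)+O(\xi).$$

If $e_j>0$, Lemma 1(a) shows that $T_j=\bar B_j$ or $x_j^\nu\ge b_\nu$. Feasibility of $y^\nu$ then gives $y_j^\nu\le x_j^\nu+O(\xi)$. If $e_j<0$, Lemma 1(b) shows that $x_j^\nu=0$ or that the fairness constraint of a rival is active at $\boldsymbol x$. Feasibility then gives $y_j^\nu\ge x_j^\nu-O(\xi)$.

Together with (14), this bounds the gain by $O(\xi)$. It therefore suffices to take $\xi$ equal to $\varepsilon$ divided by a fixed polynomial in $N$, $M$, $U$. In (a), $1/\alpha$ is then polynomial in $N$, $M$, $U$ and $1/\varepsilon$. In (b), $1/\alpha=O(N^3)$, and $\log U$ is polynomial in the input length. □

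## 5 Hardness results

Against a rival load $t$, the function

$$f(x):=\frac{x}{t+x}-\frac xB \tag{15}$$

is maximized over $x\ge0$ at $(\sqrt{Bt}-t)^+$. If this reply holds a share $s>0$ of the buffer, its derivative with respect to $t$ is $(2s-1)/(2-2s)$. The derivative exceeds $1$ exactly when $s>3/4$. We show that any such amplification, however slight, allows the game to simulate a circuit.

### 5.1 Rectifier networks

An instance of Pure-Circuit consists of nodes and gates. Each gate involves three distinct nodes, and each node is the output of exactly one gate. One has to assign a value in $\{0,1,\bot\}$ to every node so that the following rules hold.

- A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

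This problem is PPAD-complete [6]. We may assume that each node is an input of at most one gate. Indeed, copies of a node can be produced by a tree of PURIFY gates, and they agree with the node whenever its value is $0$ or $1$.

A *rectifier network* with gain $K$ is a finite set of units. Unit $i$ has a bias $a_i\in\{1,\,0.4K,\,0.5K,\,0.6K\}$ and is fed by a set $P(i)$ of at most two other units. Each unit feeds at most two units. A *solution* is a real vector $s$ such that

$$\Big|s_i-\Big(a_i-K\sum_{k\in P(i)}s_k\Big)^+\Big|\le\delta_K:=\frac1{10(K+1)}\qquad\text{for all }i. \tag{16}$$

**Lemma 3** *For every fixed rational $K\ge10$, finding a solution of a rectifier network with gain $K$ is PPAD-hard.*

*Proof* A *switch* with threshold $\vartheta$ is a unit with bias $K\vartheta$ that feeds a unit with bias $1$. Let $z$ be the sum of the inputs of the first unit and $s$ the value of the second. If $z\ge\vartheta$, the first unit has value at most $\delta_K$, and so $s\ge0.9$. If $z\le\vartheta-0.1$, the first unit has value at least $1-\delta_K$, and so $s\le\delta_K$.

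Read values at most $0.1$ as $0$, values at least $0.9$ as $1$, and all others as $\bot$. Note that all values are at least $-\delta_K$.

A NOR gate is realized by a switch with threshold $0.5$, fed by the two inputs and followed by a further unit with bias $1$. This last unit has value at least $0.9$ if $s\le\delta_K$, and at most $\delta_K$ if $s\ge0.9$.

A PURIFY gate is realized by two switches with thresholds $0.4$ and $0.6$ on the same input $z$. Both reproduce an input $0$ or $1$. If $z\ge0.4$ the first gives $1$, and otherwise the second gives $0$. □

### 5.2 Simulating a network by buffers

We use two designs.

- *Design A* is for $\sigma>3/4$. Fix a rational $d$ with $3<1/d<r$ and let $\gamma:=(1-d)/(2d)$.
- *Design B* is for $\sigma\le3/4$. Let $\gamma:=r$.

In both designs $\gamma>1$. Fix an odd $L$ with $K:=\frac27\gamma^L\ge10$ and put $H:=K(2K+1)$. Let $\tau>0$ be a small rational number and $V:=\tau^{-4}$.

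Given a network with gain $K$, we build a game in which every user has a *main* buffer, with valuation $V$, and at most one *overflow* buffer, with valuation $1$.

For every unit $i$ there is a *junction*. This is a buffer with background $4$ and size $36/5$, and it is the main buffer of two users with budget $1$.

For each unit $k$ fed by $i$, one of these two users (a different one for each $k$) is user $0$ of a chain of users $0,1,\dots,L$. For $l=1,\dots,L$ the chain contains a new buffer, called *amplifier $l$*. It is the overflow buffer of user $l-1$ and the main buffer of user $l$. The overflow buffer of user $L$ is the junction of $k$. User $l\ge1$ has budget $\beta_l+\tau g_l$, where

$$g_l:=H\ \ (l<L\text{ odd}),\qquad g_l:=\gamma H\ \ (l\text{ even}),\qquad g_L:=a_i .$$

The remaining data are as follows.

| | $\beta_l$ | background of amplifier $l$ | size of amplifier $l$ |
|---|---|---|---|
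| Design A | $1$ | $d$ | $(1+d)^2/d$ |
| Design B | $1+l/(2L)$ | $\beta_l/r$ | $200$ |

All capacities are $\bar B_j:=11$. For small $\tau$ all budgets are at most $2$, so the capacity constraints are redundant. In Design A we also have $b_\nu\le rd_j$ for all $j\in J_\nu$, so the fairness constraints are redundant too. In Design B this inequality holds except for user $l$ in amplifier $l$, where it fails by $\tau g_l$. Thus, for small $\tau$, both designs satisfy Assumption 1 and all their buffers are simple.

Consider a point of $\boldsymbol X$ and a user with budget $b$ who faces the rival load $t$ in his main buffer. Let $f$ and $\tilde f$ be the functions (15) for his main and overflow buffers. His *private problem* is

$$\text{maximize}\ \ Vf(x)+\tilde f(y)\quad\text{subject to}\quad x,y\ge0,\quad x+y\le b,\quad x\le rt, \tag{17}$$

with $y=0$ if he has no overflow buffer. It ignores the fairness constraints of the other users.

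**Lemma 4** *If $\tau$ is small enough, independently of the network, the following holds in both designs. Suppose that at $\boldsymbol x\in\boldsymbol X$ every user is within $\tau^2$ of the optimal value of (17). Let $\tau z_i$ be the total overflow traffic in the junction of unit $i$. Then $s_i:=(a_i-Kz_i)^+$ is a solution of the network.*

*Proof* Constants in $O(\cdot)$ depend neither on $\tau$ nor on the network.

The maximizer of $f$ on $[0,\min\{b,rt\}]$ is $x^*=\min\{b,R(t)\}$. Here $R(t)=(\sqrt{Bt}-t)^+$ for junctions and for the amplifiers of Design A. For the amplifiers of Design B we have $R(t)=rt$, because there $t\ge1/3$ and $t+x\le6$, so that $f'\ge1/108-1/200>0$.

Compare the user's strategy $(x,y)$ with $(x^*,0)$. Since $\tilde f\le1$, we get $f(x^*)-f(x)\le2/V$. The functions $f$ are uniformly strongly concave on the relevant range. Hence $x=x^*+O(\tau^2)$, that is,

$$b-x=(b-R(t))^++O(\tau^2). \tag{18}$$

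*All overflows are small.* In amplifier $l$, with background $d_l$, we have $R(d_l)=\beta_l$ and $R'(d_l)=\gamma$. Moreover $R\ge\beta_l$ on $[d_l,d_l+2]$. This is obvious in Design B. In Design A, $R\ge1$ on $[d,1/d]$, and $1/d>3>d+2$. By (18), users $l\ge1$ therefore satisfy

$$y\le b-x\le\tau g_l+O(\tau^2).$$

In particular $0\le z_i\le2K+1$ for small $\tau$.

In a junction, $R$ is nonincreasing on $[4,\infty)$, with $R(5)=1$ and $R'(5)=-2/5$. Write the traffic of its two main users as $1-\tau e$ and $1-\tau e'$, with $e,e'\ge0$. The first of them faces $t=5+\tau(z_i-e')\le5+\tau z_i$. So (18) gives $e=O(1)$, and likewise $e'=O(1)$. A Taylor expansion now yields

$$e=\tfrac25(z_i-e')^++O(\tau),\qquad e'=\tfrac25(z_i-e)^++O(\tau).$$

Without the error terms, the right-hand sides form a contraction whose fixed point has both coordinates equal to $\frac27z_i$. Hence

$$e=\tfrac27z_i+O(\tau),\qquad e'=\tfrac27z_i+O(\tau). \tag{19}$$

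*Users with an overflow buffer nearly exhaust their budgets.* We have shown that $b-x=O(\tau)$ for all users. Every load is therefore within $O(\tau)$ of a nominal value $T^0$, equal to $6$ in a junction and to $d_l+\beta_l$ in an amplifier. In all cases $T^0<B$. On $[0,b-x]$ the derivative $\tilde f'=1/T^0-1/B+O(\tau)$ is thus bounded below by a positive constant. Near optimality in (17) gives $y=b-x+O(\tau^2)$.

*Propagation along a chain.* In a chain leaving unit $i$, let $\tau e_l$ be the overflow of user $l$. By (18) and (19),

$$e_0=\tfrac27z_i+O(\tau),\qquad e_l=(g_l-\gamma e_{l-1})^++O(\tau)\quad(l=1,\dots,L).$$

Since $\frac27\gamma^lz_i\le H$, induction shows that, up to $O(\tau)$, $e_l$ equals $\frac27\gamma^lz_i$ for even $l$ and $H-\frac27\gamma^lz_i$ for odd $l<L$. Thus $e_L=s_i+O(\tau)$. It follows that $z_i=\sum_{k\in P(i)}s_k+O(\tau)$ for every $i$, which implies (16) for small $\tau$. □

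### 5.3 Shares above three quarters

**Theorem 2** *For every $\sigma\in(3/4,1]$ there is $\varepsilon>0$ such that computing an $\varepsilon$-equilibrium is PPAD-hard. This holds for games of bounded magnitude in which each user has at most two buffers and $b_\nu\le rd_j$ for all $j\in J_\nu$. In particular, Assumption 1 holds and all buffers are simple.*

*Proof* Use Design A, with $\tau$ fixed according to Lemma 4, and let $\varepsilon:=\tau^2$. The game can be built in polynomial time, and its data come from a finite set that depends only on $\sigma$. The shared constraints are redundant, so (17) coincides with (1). Lemmas 3 and 4 give the result. □

The threshold can also be stated without any fairness constraints.

**Corollary 1** *Fix $\varrho>0$ and consider the games with $\sigma=1$ and $b_\nu\le\varrho\, d_j$ for all $\nu$ and $j\in J_\nu$.*

(a) *If $\varrho<3$, an $\varepsilon$-equilibrium can be computed in time polynomial in the input length and $\log(1/\varepsilon)$.*

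(b) *If $\varrho=3$, it can be computed in time polynomial in the input length, $U$ and $1/\varepsilon$.*

(c) *If $\varrho>3$, the problem is PPAD-hard for bounded $U$ and some constant $\varepsilon>0$.*

*Proof* Fairness constraints with $r\ge\varrho$ can be added without changing $\boldsymbol X$. For (a) and (b), apply Theorem 1 with such an $r\in(1,3)$ and with $r=3$, respectively. For (c), apply Theorem 2 with a rational $r\in(3,\varrho]$ and delete the redundant fairness constraints. □

### 5.4 The common multipliers case

Below the threshold, an active fairness constraint still amplifies if its multiplier acts on the dominant user, as at the left end of the segment in Example 1. The method of Sect. 3 avoids this end. Common multipliers can force it.

**Theorem 3** *For every $\sigma\in(1/2,1]$ there is $\varepsilon>0$ such that computing an $\varepsilon$-normalized equilibrium is PPAD-hard. This holds for games of bounded magnitude that satisfy Assumption 1 and have only simple buffers.*

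*Proof* For $\sigma>3/4$ this follows from Theorem 2. Otherwise use Design B, with $\tau$ fixed according to Lemma 4. Put

$$W:=2V/\tau^2,\qquad\varepsilon:=\tau^2/(2W^L),$$

and multiply both valuations of user $l$ of every chain by $W^{-l}$. The main users of the junctions all count as having $l=0$.

Let $\boldsymbol x$ be an $\varepsilon$-normalized equilibrium. Take a user in position $l$ and a feasible point of his problem (17) that improves its objective by $\Gamma$. Substituting this point into $\boldsymbol x$ can violate only one constraint, namely the fairness constraint of user $l+1$ in amplifier $l+1$. If that user exists, set his traffic in this amplifier to zero. The resulting profile $\boldsymbol y$ belongs to $\boldsymbol X$.

Since $f\le1$ and $f(0)=0$, the term of user $l+1$ in (4) is at least $-W^{-l-1}V$. Hence

$$W^{-l}\Gamma-W^{-l-1}V\le\varepsilon,$$

which gives $\Gamma\le\tau^2$. Lemmas 3 and 4 complete the proof. □

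*Remark 1* For $1/2<\sigma<3/4$, Theorems 1(b) and 3 concern the same class of jointly convex games. On this class an $\varepsilon$-equilibrium can be found in polynomial time even for exponentially small $\varepsilon$. Unless PPAD $=$ P, no polynomial algorithm solves the VI$(\boldsymbol X,\mathbf F)$ even to a fixed accuracy. This applies in particular to any globalization of the Newton method for the VI in [10, Sect. 3.2]. Normalized equilibria depend on the scaling of the utilities, and Theorem 3 refers to the utilities as given.

### 5.5 The trading post game

Let $B_j=\infty$ and $d_j=0$, and remove the shared constraints. Buffers become goods, traffic becomes bids, and

$$u_\nu(\boldsymbol x)=\sum_{j\in J_\nu}v_j^\nu\,\frac{x_j^\nu}{\sum_{\mu\in I_j}x_j^\mu},$$

where a good without bids contributes $0$. This is the trading post game with linear utilities, in which each user bids on the goods that he values. The junctions of Sect. 5.2 rely on finite buffer sizes, so a different construction is needed.

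**Theorem 4** *There is $\varepsilon>0$ such that computing an $\varepsilon$-equilibrium of the trading post game is PPAD-hard. This holds even if the budgets and valuations come from a fixed finite set, each user values at most six goods, and each good is valued by at most four users.*

*Proof* We first allow background traffic and remove it at the end. Take a rectifier network with $K=10$. We choose a small $\tau$, then a large $V$, and then a small $\varepsilon$, all independent of the network. The symbol $o(1)$ refers to $V\to\infty$ for fixed $\tau$.

Unit $i$ becomes a user with budget $b_i:=1+K|P(i)|-\tau a_i$. He has two private goods. The first has background $1$ and valuation $4$, and the second has background $V$ and valuation $V$. For each $k\in P(i)$ there is a *link* from $k$ to $i$. This is a good with background $V^{-2}$, valued at $K$ by $k$ and at $V$ by $i$.

Consider an $\varepsilon$-equilibrium. The exact best reply of user $i$ exhausts his budget, with a multiplier $1/w_i>0$. On a good with valuation $v$ and rival load $t$ it bids

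$$\hat x=(\sqrt{vw_it}-t)^+\le vw_i/4 .$$

This bid satisfies $\hat x=(\hat T-\hat T^2/(vw_i))^+$ with $\hat T=t+\hat x$.

For fixed $\tau$ and $V$, the utilities are uniformly strongly concave in the user's own bids, and the $w_i$ lie in a fixed compact subset of $(0,\infty)$. For small $\varepsilon$, every actual bid $x$ and the corresponding load $T$ therefore satisfy

$$|x-\hat x|\le\tfrac12V^{-2},\qquad\big|x-\big(T-T^2/(vw_i)\big)^+\big|\le\tfrac12V^{-2}. \tag{20}$$

On the private goods, the best reply bids $(2\sqrt{w_i}-1)^+$ and $V(\sqrt{w_i}-1)^+$. The second bid is at most $b_i$, so $w_i\le1+o(1)$.

For the load $T$ of a link from $k$ to $i$, (20) gives

$$0\le\min\Big\{T,\frac{T^2}{Vw_i}\Big\}-\Big(T-\frac{T^2}{Kw_k}\Big)^+\le2V^{-2}. \tag{21}$$

If $T>Kw_k$, the right inequality forces $T=o(1)$. In all cases, then, $T\le Kw_k+o(1)$.

Thus the best reply of user $i$ spends at most $K|P(i)|+o(1)$ on incoming links. If $w_i\le1$, it spends at most $(1+K/2)w_i$ on all other goods. Since it exhausts the budget, $w_i$ is bounded below by a positive constant independent of $V$.

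The left inequality in (21) now gives $1-T/(Kw_k)\le T/(Vw_i)=o(1)$. Hence $T=Kw_k+o(1)$. By (20), user $i$ bids $Kw_k+o(1)$ on the link, and so user $k$ bids $o(1)$.

Put $s_i:=(1-w_i)/\tau$ and $\phi_i:=a_i-K\sum_{k\in P(i)}s_k$. Then $s_i\ge-o(1)$ and $\phi_i\le K+o(1)$. The budget equation of user $i$ becomes

$$(2\sqrt{w_i}-1)^++V(\sqrt{w_i}-1)^+=1-\tau\phi_i+o(1),$$

and its right-hand side exceeds $1/2$. If $w_i\ge1$, then $s_i=o(1)$ and $\phi_i\le o(1)$. If $w_i<1$, then $\phi_i\ge-o(1)$ and $\sqrt{w_i}=1-\tau\phi_i/2+o(1)$. In both cases

$$s_i=\phi_i^++O(\tau)+o(1).$$

The number $w_i$ can be read off, up to $o(1)$, from the bid on the first private good. For suitable $\tau$, $V$ and $\varepsilon$ we thus obtain a solution of the network.

Finally, replace the background $d_j$ of each good by two new users. Each has budget $d_j/2$ and values only this good, at $1$. In an $\varepsilon'$-equilibrium with $\varepsilon'<1$, let $p$ be the smaller of their two bids and $t\ge p$ the rival load of the user who makes it. We have $t>0$, since otherwise he could gain $1$. By bidding his whole budget he gains

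$$\frac{(d_j/2-p)\,t}{(d_j/2+t)(p+t)}\ge\frac{d_j/2-p}{d_j+2t}.$$

As $t$ is bounded, both bids are within $O(\varepsilon')$ of $d_j/2$. The bids of the original users therefore form an $O(\varepsilon')$-equilibrium of the game with background. Taking $\varepsilon'$ small and applying Lemma 3 completes the proof. □

## 6 Conclusions

Under Assumption 1, the internet switching game with several buffers and polynomially bounded data admits a fully polynomial approximation scheme exactly when $\sigma\le3/4$, unless PPAD $=$ P. Its normalized equilibria are PPAD-hard to approximate for all $\sigma>1/2$. The nonisolatedness of solutions, which is the main obstacle for local Newton methods, is what makes the global algorithm possible when the fairness constraints bind.

Our approximations are measured in utility, not in distance to an exact equilibrium. We have not shown that Assumption 1 can be dropped from Theorem 1. We have also not obtained logarithmic dependence on $U$ and $1/\varepsilon$ for $\sigma=3/4$ or for buffers that are not simple. Beyond these questions, it would be useful to know for which other jointly convex GNEPs a deliberate choice of unequal multipliers leads to an easier problem than the VI.
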